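\documentclass[10pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\z}{\zeta}
\newcommand{\vp}{\varphi}
\newcommand{\su}{\sigma_u}
\newcommand{\sv}{\sigma_v}
\newcommand{\lax}{\lessapprox}
\newcommand{\gax}{\gtrapprox}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Consistent Estimation in Stochastic Frontier Models\\ with a Fixed Share of Outlying Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear stochastic frontier models with normal noise in which an unknown share of the firms, less than one half, draw their inefficiency from an unknown distribution. Negative values, which represent super-efficient firms, are allowed. The inputs are bounded and independent of the errors. Robust procedures such as minimum density power divergence estimation are inconsistent in this setting. We construct a consistent estimator and find the minimax rate for the frontier in four cases, with the exact leading constant in the logarithm of the rate. When the regular firms are half-normal, the rate is $n^{-1/2+o(1)}$ if the outlying inefficiencies are bounded, and $n^{-\kappa+o(1)}$ if they are only bounded above. The exponent $\kappa\in(0,1/2)$ is given by an obstacle problem. When the regular firms are truncated normal, and the outliers keep a known distance from the frontier but are unbounded, the logarithm of the rate has order $-(\log n)^{3/4}$ for low performers and $-(\log n)^{1/2}$ for outliers on both sides. The estimator needs neither variance parameter nor the share of outliers.
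\end{abstract}

\section{Introduction}
Technical efficiency is measured by comparing the output of a firm with a production frontier, so every efficiency score depends on an estimate of that frontier. In data envelopment analysis one exceptional firm can displace the estimate, which led to robust alternatives such as that of Cazals et al. (2002).

The stochastic frontier (SF) model of Aigner et al. (1977) separates normal noise from a half-normal inefficiency, and Stevenson (1980) extended it to truncated normal inefficiency. Its likelihood is also sensitive to exceptional firms. Song, Oh and Kang (2015) drew attention to high performers, such as firms with an advanced technology, and to very low performers. They applied the minimum density power divergence (MDPD) method of Basu et al. (1998), and showed that the estimator converges to a pseudo-true parameter and has an influence function that is bounded in the output. Heavy-tailed noise has been used for a similar purpose (Wheat et al., 2019).

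Bounded influence limits the bias caused by a fixed share of outliers, but the bias remains as the sample grows. If outliers are completely arbitrary, as in Huber (1964), no estimator can remove it (see Chen et al., 2016). However, an exceptional firm is not an arbitrary data point. Its efficiency is unusual, but it is exposed to noise like every other firm. This study asks whether that fact allows the true frontier to be recovered, and how accurately.

We let a share $\ep<1/2$ of the firms have an unknown inefficiency distribution, restricted only through its support. If the regular firms are half-normal and the outlying inefficiencies are bounded, the frontier can be estimated at almost the parametric rate, even when the two groups overlap. If super-efficiency is unbounded, the rate is still polynomial, and we determine its exponent. For the variances used in the simulations of Song et al. (2015), the exponent lies between $0.40$ and $0.47$. Unbounded low performers are far more harmful. Even when they keep a known distance from the frontier, the best rate is slower than every power of $n$, and we determine it as well. This reverses the ordering familiar from envelopment methods, where high performers cause the trouble.

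The closest earlier results concern a normal mean with shifted outliers, where the regular group is a point mass before noise is added. There a fixed share of outliers leads to logarithmic rates. See Cai and Jin (2010) and Kotekal and Gao (2024) for two-sided shifts, and Carpentier et al. (2021), who obtained $(\log n)^{-3/2}$ for one-sided shifts. Logarithmic rates also appear for frontiers with a nonparametric inefficiency distribution (Goldenshluger and Tsybakov, 2004; Kneip et al., 2015). To our knowledge, the rates below have not been obtained before for SF models.

We borrow the empirical Laplace transform from Quandt and Ramsey (1978) and Carpentier et al. (2021). Finding minimax exponents through extremal problems for analytic functions follows Polyanskiy and Wu (2019). Our main step uses a Wronskian, a device from value distribution theory, to remove the regular firms from the problem. What remains is one analytic function that is constrained both by the sampling error and by the support of the outliers.

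Section 2 presents the model, the estimator and the results. Section 3 concludes, and the Appendix contains the proofs.

\section{Consistent estimation in contaminated SF models}
This section introduces a minimum distance estimator and shows that its rates cannot be improved.

\subsection{SF models with outlying firms}
We observe $\{(X_i,Y_i)\}_{i=1}^n$ from the model
\begin{equation}\label{model}
Y_i=\tau+\beta^TX_i+V_i-U_i,\qquad V_i\sim N(0,\sv^2),\qquad U_i\sim(1-\ep)N^+(\mu,\su^2)+\ep Q .
\end{equation}
Here $N^+(\mu,\su^2)$ is the normal law truncated to $[0,\infty)$, and $Q$ is an unknown probability distribution. A firm with $U_i<0$ operates above the frontier. Put $\theta=(\tau,\mu,\su,\sv,\ep)$, $\sigma^2=\su^2+\sv^2$ and $\lambda=\su/\sv$. We assume the following.
\begin{enumerate}
\item[\bf A1.] The triples $(X_i,V_i,U_i)$ are i.i.d. with independent components. The law of $X_i\in\R^p$ is fixed, has bounded support and has a nonsingular covariance matrix.
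\item[\bf A2.] $\theta$ belongs to a known product $\Theta$ of compact intervals, on which $\su,\sv>0$ and $0\le\ep<1/2$. The interval for $\tau$ has positive length.
\item[\bf A3.] One of the following four cases holds, and it is known which. The number $\Delta>0$ and the sequence $1\le K_n=o(\sqrt{\log n})$ are given.
\end{enumerate}
\begin{center}
\begin{tabular}{llll}
\toprule
Case & $Q$ is concentrated on & Outliers & Regular firms\\
\midrule
{[BD]} & $|u|\le K_n$ & bounded & $\mu=0$ on $\Theta$\\
{[UP]} & $u\le K_n$ & unbounded upward & $\mu=0$ on $\Theta$\\
{[DN]} & $u\ge\Delta$ & downward, unbounded & $\mu$ may be unknown\\
{[UD]} & $|u|\ge\Delta$ & both directions, unbounded & $\mu$ may be unknown\\
\bottomrule
\end{tabular}
\end{center}
A pair $(\theta,Q)$ satisfying {\bf A2} and {\bf A3} is called admissible. If $K_n\to\infty$, every fixed bound is eventually covered, so the bound need not be known.\\

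\noindent{\bf Remark 1.} Some restriction on $Q$ is necessary. Without one, two frontiers give the same data whenever their regular laws of $\tau-U$ are within $\ep/(1-\ep)$ in total variation. Similarly, $\mu$ cannot be left free in [BD] or [UP]. One could then lower $\tau$ and $\mu$ by the same small amount and relabel the best regular firms as outliers.

\subsection{The minimum distance estimator}
Let $\hat\beta$ be the slope of the least absolute deviations (LAD) regression of $Y$ on $(1,X)$. The Appendix shows that it is $\sqrt n$-consistent uniformly over the model, so the difficulty lies in the level $\tau$.

Let $f_\theta$ be the $N^+(\mu,\su^2)$ density and $h_\theta(\z)=\int_0^\infty e^{-\z u}f_\theta(u)du$. The variable $W=\tau+V-U$ has the transform
\[
M_{\theta,Q}(\z)=\E e^{\z W}=e^{\tau\z+\sv^2\z^2/2}\Big\{(1-\ep)h_\theta(\z)+\ep\int e^{-\z u}dQ(u)\Big\}.
\]
Its empirical version is $\hat M(\z)=n^{-1}\sum_i\exp\{\z(Y_i-\hat\beta^TX_i)\}$. Let $\mathcal Z_n$ be the part of the complex disc $|\z|\le\log n$ on which $\re\z\le0$ in [BD] and [UP], $\re\z\ge0$ in [DN], and $\re\z=0$ in [UD]. Define
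\begin{equation}\label{crit}
C_n(\theta,Q)=\int_{\mathcal Z_n}\frac{|\hat M(\z)-M_{\theta,Q}(\z)|^2}{M_{\theta,Q}(2\re\z)},
\end{equation}
where the integral is with respect to area, or to length in [UD]. The estimator $(\hat\theta,\hat Q)$ is any admissible pair at which $C_n$ is within $1/n$ of its infimum. For fixed $\theta$, the criterion is convex in $Q$.

\subsection{Asymptotic properties of the estimator}
Two of the rates involve an obstacle problem. For $s\ge0$ and $w=x+iy$ with $x>0$, put
\[
\omega_s(w)=\tfrac12\min\{0,\ (1+2s^2)x^2+y^2-1\}.
\]
Let $\Gamma_s$ be the largest subharmonic function on the half-plane $x>0$ that does not exceed $\omega_s$. Define
\begin{equation}\label{kappa}
\kappa(\lambda)=\inf_{x>0}\Big\{\frac{\lambda^2x^2}{2}-\Gamma_\lambda(x)\Big\},\qquad A=-\lim_{x\to\infty}x\,\Gamma_0(x).
\end{equation}

\begin{prop}\label{P1}
Let $\Pi(x)=\pi^{-1}\{(1+x^2)\arctan(1/x)-x\}$ and $k_s=\frac12+\frac1{8(1+2s^2)}$. Then
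\begin{equation}\label{encl}
\Pi(x)\le-\Gamma_s(x)\le\frac{k_s}{1+x},\qquad x>0 .
\end{equation}
The limit $A$ exists and lies in $[\frac2{3\pi},\frac58]$. For $\lambda>0$, we have $0<\kappa(\lambda)\le\frac12-\frac1{16(1+\lambda^2)}$.
\end{prop}

Now set
\begin{equation}\label{ell}
\ell_n=\begin{cases}
\frac12\log n&\text{in [BD]},\\[2pt]
\kappa(\lambda)\log n&\text{in [UP]},\\[2pt]
2(A\Delta/\sv)^{1/2}(\log n)^{3/4}&\text{in [DN]},\\[2pt]
(\Delta/\sv)(\log n)^{1/2}&\text{in [UD]}.
\end{cases}
\end{equation}
In the next two theorems, $(\mu,\su,\sv,\ep)$ is fixed at an arbitrary value allowed by $\Theta$. Suprema run over all $\beta$ and all admissible $\tau$ and $Q$.

\begin{thm}\label{T1}
Suppose that {\bf A1}--{\bf A3} hold. For every $\eta>0$,
\[
\sup P\big(|\hat\tau-\tau|>e^{-(1-\eta)\ell_n}\big)\longrightarrow0 .
\]
In {\rm[DN]} and {\rm[UD]} the same holds for $\|\hat\theta-\theta\|$. In {\rm[BD]} and {\rm[UP]} it holds for $|\hat\ep-\ep|$ and $|\hat\sigma^2-\sigma^2|$, while $\|\hat\theta-\theta\|=O_P(K_n/\sqrt{\log n})$ uniformly.
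\end{thm}

\begin{thm}\label{T2}
Suppose that {\bf A1}--{\bf A3} hold and $\ep>0$. For every $\eta>0$,
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup P\big(|T_n-\tau|>e^{-(1+\eta)\ell_n}\big)\ge\frac12,
\]
where the infimum is over all estimators, including those that know $(\beta,\mu,\su,\sv,\ep)$.
\end{thm}

Thus the minimax rate for the frontier is $\exp\{-(1+o(1))\ell_n\}$, and ignorance of the other parameters costs nothing on this scale. The lower bound for [UP] uses only outliers with $U\le0$.\\

\noindent{\bf Remark 2.} The simulation design of Song et al. (2015) has $\lambda^2=4/3$. Inserting (\ref{encl}) into (\ref{kappa}) gives $0.40<\kappa(\lambda)<0.47$ for this value. The same bounds show that $\kappa(\lambda)$ has order $\lambda^{2/3}$ as $\lambda\to0$, and that $\frac12-\kappa(\lambda)$ has order $\lambda^{-2}$ as $\lambda\to\infty$.\\

\noindent{\bf Remark 3.} Consider the set of $\tau$ for which some admissible pair has $C_n\le(\log n)^5/n$. The proof of Theorem \ref{T1} shows that, with probability tending to one uniformly, this set contains the true $\tau$ and has diameter at most $2e^{-(1-\eta)\ell_n}$. It is therefore a confidence set of optimal size on this scale.

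\subsection{The MDPD estimator and efficiency scores}
The criterion (\ref{crit}) uses a range of $\z$ that grows with $n$. A fixed estimating equation cannot replace it.

\begin{prop}\label{P2}
Fix $\theta$ with $\ep>0$ and an interval $I$ of positive length. If $\psi$ is measurable with polynomial growth and $\E\psi(W)=0$ for every $Q$ on $I$, then $\psi=0$ almost everywhere.
\end{prop}

Take for $\psi$ the derivative of the MDPD objective with respect to the intercept, at an interior true parameter. It follows that, for every tuning constant $\alpha\ge0$, the pseudo-true parameter of Song et al. (2015) differs from the true one for some admissible $Q$.

The efficiency score of a regular firm (Battese and Coelli, 1988) is a smooth function of $\theta$ and the firm's residual. By Theorem \ref{T1}, it is estimated consistently in all four cases. The score depends on $\su$ and $\sv$ separately, however, and the polynomial rates do not extend to these parameters.

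\begin{prop}\label{P3}
In {\rm[BD]} or {\rm[UP]}, let $\ep>0$ and let $\su$ and $\sv$ be interior to their intervals. There is $c>0$ such that no estimator of $\su$ has error at most $c/\log n$ with probability tending to one, uniformly over $Q$ and over a neighborhood of $\theta$.
\end{prop}

\section{Conclusion}
When outlying firms share the normal noise of the regular firms and their support is restricted as in {\bf A3}, a fixed share of them does not prevent consistent estimation of the frontier. We have found the optimal rate in each of the four cases. It ranges from almost $n^{-1/2}$ to $\exp\{-(\Delta/\sv+o(1))\sqrt{\log n}\}$.

The results have limits. The polynomial rates use the half-normal form of the regular tail. Recording errors that carry no noise are not covered, nor are outliers whose law depends on the inputs. The constants $\kappa(\lambda)$ and $A$ are characterized and bounded, but we have no closed form for them. The optimal rate for $\su$ in [BD] and [UP] is not determined. Finally, the $o(1)$ terms may vanish slowly, and we make no claim about finite-sample performance.

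\section{Appendix}
Throughout, $L=\log n$ and $\z=x+iy$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $\tau$ or $Q$, and $n$ is taken to be large. We write $a\lax b$ if $a\le e^{o(\ell_n)}b$ uniformly over the stated range. Except in [UD], this notation absorbs factors $e^{O(\sqrt L)}$. The standard normal density is $\phi$.

We use basic potential theory (Ransford, 1995) and the following two results, in which $C$ is an absolute constant.
\begin{enumerate}
\item[(F1)] (Cartan's estimate; Levin, 1996, Lecture 11.) Let $F$ be analytic on $|z-z_0|\le2e\rho$, with $F(z_0)=1$ and maximum modulus $F^*$, and let $0<t<1$. Then $\log|F|\ge-C\log(e/t)\log F^*$ on $|z-z_0|\le\rho$, outside discs whose radii sum to at most $t\rho$.
\item[(F2)] (Ohsawa and Takegoshi, 1987.) If $v$ is subharmonic on the unit disc and $v(0)>-\infty$, there is an analytic $F$ with $F(0)=e^{v(0)/2}$ and $\int|F|^2e^{-v}\le C$.
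\end{enumerate}

\noindent{\bf Proof of Proposition \ref{P1}}\\
Since $\omega_s$ is continuous and bounded, the regularized supremum of its subharmonic minorants is again a minorant. Hence $\Gamma_s$ exists. By the maximum principle, $\Gamma_s$ is at most the Poisson integral of $-\frac12(1-y^2)_+$, which equals $-\Pi(x)$ on the real axis.

Put $b=1+2s^2$. Where $\omega_s<0$,
\[
\{(1+x)^2+y^2\}(1-bx^2-y^2)\le(1+x)^2(1-bx^2)\le(1+x)\Big(1+\frac1{4b}\Big).
\]
Thus the harmonic function $-k_s\re(w+1)^{-1}$ is a minorant of $\omega_s$, and
\begin{equation}\label{minor}
\Gamma_s(w)\ge-k_s\re(w+1)^{-1}.
\end{equation}
This proves (\ref{encl}) and the positivity of $\kappa$. Taking $s=\lambda$ and $x=1/b$ in (\ref{kappa}) gives
\[
\kappa(\lambda)\le\frac12-\frac{b^2+2}{8b^2(b+1)}\le\frac12-\frac1{16(1+\lambda^2)} .
\]

For $|w|>1$ we have $\omega_0=0$, so Poisson modification and maximality show that $\Gamma_0$ is harmonic there. Let $\alpha(w)$ be the angle subtended at $w$ by the segment $[-2i,2i]$. Then $-\alpha/\pi$ is a harmonic minorant of $\omega_0$. Hence $\Gamma_0$ tends to zero at infinity and on the imaginary axis outside this segment. Odd reflection extends it harmonically to $|w|>2$, so $\Gamma_0(x)=-A/x+O(x^{-2})$ for some $A$. The bounds on $A$ follow from (\ref{encl}). \hfill$\Box$\\

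From now on we rescale so that the true $\sv$ equals $1$, and we write $K$ and $\Delta$ for the rescaled bounds. Put $(s,d)=(\lambda,0)$ in [BD] and [UP]. In [DN], put $s=0$ and let $d=d_n$ be any sequence tending to $\Delta$. Define
\[
\vp(\z)=\frac{s^2\z^2}{2}+d\z,\qquad N(\z)=\frac{(1+2s^2)x^2+y^2-L}{2},\qquad\Gamma^*(\z)=L\,\Gamma_s(\z/\sqrt L).
\]
The function $N\wedge0$ is Lipschitz with constant $O(\sqrt L)$, and equals $L\omega_s(\z/\sqrt L)$ for $x>0$. In [UP] and [DN],
\begin{equation}\label{saddle}
\inf_{x>0}\{\vp(x)-\Gamma^*(x)\}=(1+o(1))\ell_n .
\end{equation}
In [UP] this is the definition of $\kappa$. In [DN], (\ref{encl}) shows that $-\Gamma^*(x)$ has order $L$ when $x=O(\sqrt L)$. When $x/\sqrt L\to\infty$, we have $-\Gamma^*(x)\sim AL^{3/2}/x$. Minimizing $dx+AL^{3/2}/x$ gives (\ref{saddle}).

Let $\mathcal S_R=\{3\le x\le R/2,\ |y|\le1\}$.

\begin{lm}\label{L1}
Consider {\rm[UP]} or {\rm[DN]}, and let $R=R_n$ satisfy $L^{3/2}/R=o(\ell_n)$. If $G$ is analytic and $|G|\lax e^{N\wedge0}$ on $\{x>2,\ |\z|<R-1\}$, then $|Ge^{-\vp}|\lax e^{-\ell_n}$ on $\mathcal S_R$.
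\end{lm}
\begin{proof}
Let $v\le\omega_s$ be subharmonic on the half-disc $\{\re w>0,\ |w|<\rho\}$. By (\ref{minor}) and $k_s<1$, the function $\max(v-1/\rho,\Gamma_s)$ equals $\Gamma_s$ near the circular boundary. Extended by $\Gamma_s$, it is a subharmonic minorant of $\omega_s$ on the half-plane. Therefore $v\le\Gamma_s+1/\rho$.

Fix $|y|\le1$, and apply this with $\rho=(R-4)/\sqrt L$ to
\[
v(w)=L^{-1}\{\log|G(\sqrt L\,w+2+iy)|-e_n\}
\]
for a suitable $e_n=o(\ell_n)$. We obtain $|G(x+iy)|\lax e^{\Gamma^*(x-2)}$ on $\mathcal S_R$. Since $|e^{-\vp(x+iy)}|\le Ce^{-\vp(x-2)}$ there, (\ref{saddle}) finishes the proof.
\end{proof}

The next lemma is the main step. In its applications, $D$ is the difference between the transforms of two models, $Pe^{\vp}$ comes from the regular firms, and $E$ contains the outliers.

\begin{lm}\label{L2}
Consider {\rm[BD]}, {\rm[UP]} or {\rm[DN]}. Let $\delta=\delta_n>0$, $R\le L$ and $R/\sqrt L\to\infty$. Let $D,E,P$ be analytic on $\Omega=\{x>1,\ |\z|<R\}$, with $D=Pe^{\vp}+E$. Suppose that
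\begin{enumerate}
\item[\rm(a)] $|E|\lax1$ on $\Omega$, and $|D|\lax e^{N}$ on $\Omega\cap\{|\z|\le2\sqrt L\}$;
\item[\rm(b)] $|P|\le L^C\delta$ on $\Omega$, and $\max_{[r,1.01r]}|P|\ge L^{-C}\delta$ whenever $L^{1/4}\le r\le R/2$.
\end{enumerate}
Then the function
\begin{equation}\label{wr}
G=\frac{(D'-\vp'D)P-DP'}{\delta}=\frac{(E'-\vp'E)P-EP'}{\delta}
\end{equation}
satisfies $|G|\lax e^{N\wedge0}$ on $\{x>2,\ |\z|<R-1\}$, and
\begin{equation}\label{key}
\delta\lax n^{-1/2}+e^{-\vp(R/2)}+\sup_{\mathcal S_R}|Ge^{-\vp}| .
\end{equation}
\end{lm}
\begin{proof}
The two expressions in (\ref{wr}) agree because $D-E=Pe^{\vp}$. Apply Cauchy's estimate on unit discs to the first expression where $N<0$, and to the second elsewhere. This gives the bound on $G$.

For each $r=1.01^jL^{1/4}\le R/2$, $j\ge0$, choose $z_0\in[r,1.01r]$ with $|P(z_0)|\ge L^{-C}\delta$. Apply (F1) to $P/P(z_0)$ with $\rho=r/20$ and $t=L^{-2}$. It follows that $|P|\ge\delta e^{-C(\log L)^2}$ on the rectangle $[L^{1/4},R/2]\times[0,1]$, outside discs whose radii sum to $O(1/L)$. Hence this lower bound holds on an entire horizontal segment, from $\z_0=L^{1/4}+iy_0$ to $\z_1=R/2+iy_0$.

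On that segment $(Ee^{-\vp}/P)'=\delta Ge^{-\vp}/P^2$, and $(D-E)e^{-\vp}/P=1$. Therefore
\[
1=\frac{De^{-\vp}}{P}(\z_0)-\frac{Ee^{-\vp}}{P}(\z_1)+\delta\int_{\z_0}^{\z_1}\frac{Ge^{-\vp}}{P^2}\,d\z .
\]
Since $N(\z_0)=-L/2+O(\sqrt L)$, multiplication by $\delta$ yields (\ref{key}).
\end{proof}

Let $m_\theta(\z)=(1-\ep)e^{\tau\z+\sv^2\z^2/2}h_\theta(\z)$ denote the regular part of $M_{\theta,Q}$.

\begin{lm}\label{L3}
Let $\theta,\tilde\theta$ range over a compact set as in {\bf A2}, and put $\delta=\|\tilde\theta-\theta\|$. There is $r_0$ such that, on $\{x\ge0,\ |\z|\ge r_0\}$, we have $m_{\tilde\theta}/m_\theta=e^{q}$, where $q$ is real on the real axis and $|q(\z)|\le C\delta|\z|^2$. For $r\ge r_0$ and $\iota\in\{1,i\}$,
\[
\frac1r\int_r^{1.01r}|q(\iota t)|^2dt\ge c\,\delta^2r^{-4}.
\]
\end{lm}
\begin{proof}
Write $f_\theta(u)=f_\theta(0)e^{au-bu^2/2}$, with $a=\mu/\su^2$ and $b=\su^{-2}$. Four integrations by parts give, for $x\ge0$ and large $|\z|$,
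\[
\log\frac{\z h_\theta(\z)}{f_\theta(0)}=\frac a\z+\frac{a^2/2-b}{\z^2}+\frac{R_\theta(\z)}{\z^3},
\]
where $R_\theta$ is bounded and Lipschitz in $\theta$, uniformly in $\z$. The map
\[
\theta\mapsto\big(\sv^2/2,\ \tau,\ \log\{(1-\ep)f_\theta(0)\},\ a,\ a^2/2-b\big)
\]
is bi-Lipschitz. Hence $q=\sum_{j=-2}^2c_j\z^j+O(\delta|\z|^{-3})$, with $c\delta\le\max_j|c_j|\le C\delta$. The five powers are linearly independent on $[1,1.01]$. The square root of the displayed integral is therefore at least $c\sum_j|c_j|r^j-C\delta r^{-3}$, which proves the claim.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}}\\
{\it Reduction to a deterministic problem.} Since $\ep$ is bounded away from $1/2$, the median of $W$ stays in a bounded set. The density of $W$ is bounded below on bounded sets. Consider the average LAD objective at a displacement $v$ from the true median regression, minus its value at $v=0$. It is convex and has mean at least $c\|v\|^2$ for $\|v\|\le1$. By symmetrization and contraction, its largest deviation from its mean over $\|v\|\le r$ has expectation at most $Cr/\sqrt n$. Thus $\hat\beta-\beta=O_P(n^{-1/2})$ uniformly.

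Let $M$ be the true transform and $\bar M(\z)=n^{-1}\sum_ie^{\z W_i}$. On $\mathcal Z_n$,
\[
\E|\bar M(\z)-M(\z)|^2\le\frac{M(2x)}n,\qquad\E\bar M(x)^2\le M(2x),\qquad|\hat M(\z)-\bar M(\z)|\le O_P\Big(\frac L{\sqrt n}\Big)\bar M(x).
\]
So $C_n=O_P(L^4/n)$ at the true pair. With probability tending to one, the transform $\tilde M$ of the estimated pair satisfies
\begin{equation}\label{star}
\int_{\mathcal Z_n}\frac{|\tilde M(\z)-M(\z)|^2}{M(2x)+\tilde M(2x)}\le\frac{CL^5}{n}.
\end{equation}
It suffices to prove the stated bounds for arbitrary deterministic sequences of admissible pairs $(\theta,Q)$ and $(\tilde\theta,\tilde Q)$ satisfying (\ref{star}). The inequality is invariant under translation, so we take $\tau=0$. After our rescaling, $\mathcal Z_n$ has a radius proportional to $L$, and $\tilde\theta$ stays in a fixed compact set.

In the first three cases, the sub-mean inequality on unit discs gives
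\begin{equation}\label{point}
|\tilde M(\z)-M(\z)|\le L^3n^{-1/2}\max_{|t-x|\le1}\{M(2t)+\tilde M(2t)\}^{1/2}
\end{equation}
for $\z\in\mathcal Z_n$ with $|x|>1$ and $|\z|\le L^{0.9}$.\\

\noindent{\it Cases {\rm[BD]} and {\rm[UP]}.} Since $\mu=0$, we have $h_\theta(\z)+h_\theta(-\z)=2e^{\su^2\z^2/2}$. Hence
\[
M(-\z)=e^{p(\z)}+e^{-\tau\z+\sv^2\z^2/2}S(\z),
\]
where
\[
p(\z)=\log\{2(1-\ep)\}-\tau\z+\frac{\sigma^2\z^2}2,\qquad S(\z)=\ep\int e^{\z u}dQ(u)-(1-\ep)h_\theta(\z).
\]
For $x\ge0$, $|S(\z)|\le e^{Kx}$. Define $\tilde p$ and $\tilde S$ in the same way, and let $\delta$ be the largest absolute coefficient of $\tilde p-p$.

First we show that $\delta\le n^{-c}$. Take $x=jc_1\sqrt L$, $j=1,2,3$, with $c_1$ small. By (\ref{point}), $|\tilde M(-x)-M(-x)|\le n^{-1/4}$. Also $M(-x)\ge1$ and $M(-x)=e^{p(x)}\{1+O(n^{-c})\}$, and likewise for $\tilde M$. The quadratic $\tilde p-p$ is therefore $O(n^{-c})$ at these three points, and the claim follows.

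Next we show that
\begin{equation}\label{sv}
|\tilde\sigma_v^2-1|\le CK/\sqrt L .
\end{equation}
Since $\ep$ is bounded away from $1/2$, we have $S(x_0)\le-c$ at $x_0=c_0/K$ for a small $c_0$. Let $r=c_2\sqrt L$. In the half-plane slit along $[r,2r]$, the slit has harmonic measure at least $cx_0/r$ at $x_0$. To see this, compare it with $r^{-1}\int_r^{2r}\log|(\z+t)/(\z-t)|\,dt$, which is bounded by an absolute constant. The two-constants theorem, applied to $Se^{-K\z}$, now gives
\[
\max_{[r,2r]}|S|\ge e^{-CKr}.
\]
The same holds for $\tilde S$. For small $c_2$, (\ref{point}) and $\delta\le n^{-c}$ imply
\[
\big|e^{x^2/2}S(x)-e^{-\tilde\tau x+\tilde\sigma_v^2x^2/2}\tilde S(x)\big|\le1,\qquad r\le x\le2r .
\]
Evaluate this at a maximum point of $|S|$ if $\tilde\sigma_v<1$, and of $|\tilde S|$ otherwise. This gives $|\tilde\sigma_v^2-1|r^2\le CKr$, which is (\ref{sv}). The bound on $\|\hat\theta-\theta\|$ follows.

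We may assume $\delta>0$. Put
\[
D(\z)=e^{-\z^2/2}\{\tilde M(-\z)-M(-\z)\},\qquad P=2(1-\ep)(e^{\tilde p-p}-1),\qquad E=e^{-\tilde\tau\z+(\tilde\sigma_v^2-1)\z^2/2}\tilde S-S .
\]
Then $D=Pe^{\vp}+E$. By (\ref{sv}) and $K=o(\sqrt L)$, we can let $R/\sqrt L\to\infty$ so slowly that $R\le L^{0.9}$ and
\[
KR+|\tilde\sigma_v^2-1|R^2=o(L).
\]
Then $|E|\lax1$ on $\Omega$. For $\z\in\Omega$ with $|\z|\le2\sqrt L$, (\ref{point}) gives
\[
|D|\lax n^{-1/2}\exp\{(1+\lambda^2)x^2-(x^2-y^2)/2\}=e^{N}.
\]
Condition (b) holds because $\delta\le n^{-c}$, so that $|P|$ is comparable to $|\tilde p-p|$ on $|\z|\le L$. Thus Lemma \ref{L2} applies. In [UP], Lemma \ref{L1} and (\ref{key}) give $\delta\lax e^{-\ell_n}$, as required.

In [BD], all these functions are entire. On $|\z|<R$ we have $|E|\lax1$ for $x\ge-2$. We also have $|D|\lax1$ for $x\le0$, because $U\ge-K$ in both models. The two expressions in (\ref{wr}) therefore give $|G|\lax1$ on the whole disc $|\z|<R-1$.

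Fix a small $\gamma>0$. On the disc with center $2\gamma\sqrt L$ and radius $\gamma\sqrt L$, Lemma \ref{L2} gives $|G|\lax n^{-1/2+C\gamma^2}$. Since $R/\sqrt L\to\infty$, Hadamard's three circles theorem extends this bound to $|\z|\le2\sqrt L/\lambda$. On the rest of $\mathcal S_R$, $|e^{-\vp}|\le n^{-1/2}$. As $\gamma$ is arbitrary, (\ref{key}) yields $\delta\le n^{-1/2+o(1)}$.\\

\noindent{\it Case {\rm[DN]}.} Let $\delta=\|\tilde\theta-\theta\|>0$. For real $x\in[c_1\sqrt L,2c_1\sqrt L]$, we have $M(x)=m_\theta(x)\{1+O(xe^{-\Delta x})\}\ge1$, and likewise for $\tilde M$. If $c_1$ is small, (\ref{point}) shows that $|q|\le e^{-c\sqrt L}$ on this interval. By Lemma \ref{L3}, $\delta\le e^{-c\sqrt L}$.

Take $d=\Delta$ and $R=L^{0.9}$, and put
\[
D=e^{\Delta\z-\z^2/2}(\tilde M-M),\qquad P=e^{-\z^2/2}(m_{\tilde\theta}-m_\theta),\qquad E=D-Pe^{\Delta\z}.
\]
The support condition and the bound on $\delta$ give $|E|\le C$ and $|P|\le CL^2\delta$ on $\Omega$. By (\ref{point}), $|D|\le e^{N+O(\sqrt L)}$ for $\z\in\Omega$ with $|\z|\le2\sqrt L$. Since $P=(1-\ep)h_\theta(e^q-1)$ and $h_\theta(x)\ge c/x$ for $x\ge1$, Lemma \ref{L3} gives the rest of condition (b). Lemmas \ref{L1} and \ref{L2} yield $\delta\lax e^{-\ell_n}$.\\

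\noindent{\it Case {\rm[UD]}.} We first show that $\delta=\|\tilde\theta-\theta\|\to0$, using the identification argument of Schwarz and Van Bellegem (2010). Pass to a subsequence along which $\tilde\theta$ converges and the two laws of $\tau-U$ converge vaguely to nonzero measures $\Lambda$ and $\tilde\Lambda$. By (\ref{star}), the limits satisfy $\Lambda*N(0,1)=\tilde\Lambda*N(0,\tilde\sigma_v^2)$.

Each measure vanishes on the open interval of length $\Delta$ above its frontier. Neither is therefore a nontrivial normal convolution of the other, so $\tilde\sigma_v=1$ and $\Lambda=\tilde\Lambda$. Each measure charges every interval below its frontier, so $\tilde\tau=0$. The common density on $(-\Delta,0)$ determines $(\mu,\su,\ep)$. Hence $\delta\to0$.

Assume $\delta>0$ and fix a small $\gamma>0$, on which constants may now depend. Put
\[
a=\Delta-2\gamma,\qquad T=\min\{(1-\gamma)\sqrt L,\ \delta^{-1/2}\}\to\infty .
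\]
Remove the common normal factor of variance $\min(1,\tilde\sigma_v^2)$ from the two laws of $W$. Write the difference of the remaining laws as $\nu=\nu_r+\nu_o$, its regular and outlying parts. The remaining normal factors have variance $O(\delta)$. Hence, with hats now denoting Fourier transforms,
\begin{equation}\label{nu}
|\hat\nu_r(t)|\le C\delta(1+t^2),\qquad|\nu_o|\big([-\Delta+\gamma,\Delta-\gamma]\big)\le Ce^{-c/\delta}.
\end{equation}

We use the window of Kaiser and Schafer (1980), given by the Fourier pair
\[
J(z)=\frac{\sinh(T\sqrt{a^2-z^2})}{\pi I_0(aT)\sqrt{a^2-z^2}},\qquad\hat J(t)=\frac{I_0(a\sqrt{T^2-t^2})}{I_0(aT)}\,1_{\{|t|\le T\}},
\]
where $I_0(t)\sim e^t/\sqrt{2\pi t}$ is the modified Bessel function. We have $0\le\hat J\le1$, and $\hat J\ge c$ for $|t|\le2\sqrt T$. Cauchy's estimate on discs of radius $T^{-2}$ gives, for real $z$ and $j\le6$,
\begin{equation}\label{kaiser}
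|J^{(j)}(z)|\le\frac{T^C}{1+|z|}\exp\Big\{T\sqrt{(a^2-z^2)_+}-aT\Big\}.
\end{equation}
Let $F=\nu_r*J'''=\nu*J'''-\nu_o*J'''$. By (\ref{star}), (\ref{nu}) and (\ref{kaiser}),
\begin{equation}\label{inside}
\sup_{|z|\le\gamma}|F(z)|\le T^C\big(L^3n^{-1/2}e^{T^2/2}+e^{-aT}+e^{-c/\delta}\big)\le T^Ce^{-aT}.
\end{equation}

We now bound the same supremum from below. For $t\in[r,1.01r]$ with $r=\sqrt T$, we have $|q(it)|\le C\delta T\to0$, and so $|\hat\nu_r(t)|\ge c|q(it)|/t$. Plancherel's identity and Lemma \ref{L3} give $\|F\|_2^2\ge c\sqrt T\delta^2$.

On the other hand, the $L_2$ norm of $F$ on $\{|z|\ge\gamma\}$ is at most $C\delta$. To verify this, let $\chi$ be smooth, equal to $1$ on $[-\gamma/4,\gamma/4]$ and supported in $[-\gamma/2,\gamma/2]$. By (\ref{nu}), $\nu_r$ has Sobolev $H^{-3}$ norm at most $C\delta$. Thus (\ref{kaiser}) gives
\[
|(\chi\nu_r)*J'''(z)|\le C\delta\,T^Ce^{-cT}/(1+|z|),\qquad|z|\ge\gamma .
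\]
Each of the two terms of $\nu_r$ is a Gaussian curve cut off within $\delta$ of the origin and smoothed with variance $O(\delta)$. Up to an error $O(e^{-c/\delta})$ in $H^3$, it vanishes on $z>\gamma/4$ and equals the smoothed uncut curve on $z<-\gamma/4$. The two uncut curves differ by $O(\delta)$ in $H^3$. Hence $(1-\chi)\nu_r$ has $H^3$ norm $O(\delta)$. As $|\hat J|\le1$, its convolution with $J'''$ has $L_2$ norm $O(\delta)$, which proves the claim.

It follows that the supremum in (\ref{inside}) is at least $\delta$, so $\delta\le T^Ce^{-aT}$. This excludes $T=\delta^{-1/2}$. Thus $T=(1-\gamma)\sqrt L$, and letting $\gamma\to0$ completes the proof. \hfill$\Box$\\

The lower bounds for [UP] and [DN] reverse the argument of Lemma \ref{L2}. We start from a function for which Lemma \ref{L1} is sharp. It is obtained from (F2) in the manner of Demailly (1992).

\begin{lm}\label{L4}
In {\rm[UP]} and {\rm[DN]} there is a function $G$, analytic on $x>-2$ and nonnegative on the real axis, such that
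\[
|G(\z)|\le(1+|\z|)^{-3}e^{N(\z)\wedge0},\qquad a_n:=\int_0^\infty G(x)e^{-\vp(x)}dx\gax e^{-\ell_n}.
\]
\end{lm}
\begin{proof}
Choose $x_n$ at which the infimum in (\ref{saddle}) is attained to within $1$. Since $\Gamma^*\le N\wedge0$ and $\kappa<1/2$, we have $10\le x_n\le L$. Transport (F2) to the half-plane by the map $\z\mapsto(\z-x_n)/(\z+x_n)$. This gives an analytic $F$ with
\[
F(x_n)=e^{\Gamma^*(x_n)/2},\qquad\int_{x>0}|F|^2e^{-\Gamma^*}|\z+x_n|^{-4}\le C .
\]
The sub-mean inequality gives $|F(\z)|^2\le|\z+x_n|^4e^{N(\z)\wedge0+C\sqrt L}$ for $x>1$. For a large constant $C_1$, the function
\[
G(\z)=e^{-C_1\sqrt L}\,F(\z+3)\,\overline{F(\bar\z+3)}\,(\z+3+x_n)^{-7}
\]
therefore has the required sign and upper bound.

At $x_n-3$, we have $Ge^{-\vp}\gax e^{-\ell_n}$. On the unit disc around this point, $|Ge^{-\vp}|\lax e^{-\ell_n}$ by Lemma \ref{L1} with $R=4L$. By Cauchy's estimate, $Ge^{-\vp}$ stays above half its central value on a real interval of length $e^{-o(\ell_n)}$. Nonnegativity now gives the bound on $a_n$.
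\end{proof}

\noindent{\bf Proof of Theorem \ref{T2}}\\
Translate so that $0$ is interior to the interval for $\tau$. In each case we construct two admissible laws of $W$ with the same $(\mu,\su,\sv,\ep)$, with frontiers $\delta$ apart, and with squared Hellinger distance $o(1/n)$. The total variation distance between the two samples then tends to zero. So every estimator errs by at least $\delta/2$, with probability at least $1/2-o(1)$, under one of them.\\

\noindent{\it Case {\rm[BD]}.} Keep $Q$ fixed and shift $\tau$ by $\delta=n^{-1/2}/L$. Because of the normal noise, the Kullback--Leibler divergence is at most $\delta^2/2$.\\

\noindent{\it Cases {\rm[UP]} and {\rm[DN]}.} In [DN] take $d=\Delta+1/L$. With $G$ from Lemma \ref{L4}, define for $x\ge-1$
\[
D_0(\z)=e^{\vp(\z)}\int_0^{\z}Ge^{-\vp},\qquad E_0(\z)=-e^{\vp(\z)}\int_{\z}^{\z+\infty}Ge^{-\vp}.
\]
The first integral is along a segment and the second along a horizontal ray. Cauchy's theorem gives $D_0=a_ne^{\vp}+E_0$. Moreover,
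\begin{equation}\label{DE}
|E_0(\z)|\le C(1+|\z|)^{-3},\qquad|D_0(\z)|\le|\z|\,e^{N(\z)+dx_+}.
\end{equation}
The second bound holds because $N(\z)-\re(s^2\z^2/2)=\{(1+s^2)|\z|^2-L\}/2$ increases along rays from the origin.

By Fourier inversion, $E_0(\z)=\int e^{\z z}b_0(z)dz$ on the imaginary axis, for a real function $b_0$. Moving the line of inversion to the right shows that $b_0=0$ on $(0,\infty)$. Moving it to $x=-1$ shows that $|b_0(z)|+|b_0'(z)|\le Ce^{z}$.

We orient the data so that the outliers lie to the left. In [UP] we observe $-W$, and put $Z=U-\tau$ and $\Xi(\z)=2(1-\ep)$. In [DN] we observe $W$, and put $Z=\tau-U$ and $\Xi(\z)=(1-\ep)h_\theta(\z)e^{-d\z}$. In both cases the observation is $Z$ plus standard normal noise, and $\Xi e^{\vp}$ is the transform of a function $f_0$. In [UP], $f_0$ is $2(1-\ep)$ times the $N(0,\lambda^2)$ density. In [DN], it is the regular part of the density of $Z$ when $\tau=0$.

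Let $\delta=a_nL^{-6}$, so that $e^{-\ell_n}\lax\delta\le L^{-6}$. Then $a_n^{-1}(e^{\delta\z}-1)\Xi D_0$ is the transform of
\[
\nu(z)=f_0(z-\delta)-f_0(z)+b(z),
\]
where $b$ has transform $a_n^{-1}(e^{\delta\z}-1)\Xi E_0$. Hence $\int b=0$, $|b(z)|\le CL^{-6}e^z$, and $b(z)=0$ for $z>\delta-d$.

For the first model, take $\tau=0$. Let $Q$ be the standard Cauchy law conditioned on $u\le0$ in [UP] and on $u\ge\Delta$ in [DN]. Let $g$ be the density of $Z$, and $\ep q_0$ its outlying part. For the second model, take the density $g+\nu$, which has integral one.

In [DN], $g+\nu=f_0(\cdot-\delta)+(\ep q_0+b)$. The last term is nonnegative and is supported on $z\le-\Delta$, so the model is admissible with $\tau=\delta$. In [UP], $g+\nu=f_0(\cdot-\delta)$ for $z>\delta$. It is positive on $(0,\delta]$, where it equals $f_0(\cdot-\delta)+b$. It is also positive for $z\le0$, where $|\nu|\le CL^{-6}e^z$. So this model is admissible with $\tau=-\delta$, and its outliers have $U\le0$.

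The observed densities differ by $\rho=\nu*\phi$, whose transform is $a_n^{-1}e^{\z^2/2}(e^{\delta\z}-1)\Xi D_0$. Let $-1\le x\le L$. By (\ref{DE}), this transform is bounded by
\[
CL^{-4}n^{-1/2}e^{(1+s^2)x^2}\quad\text{for }|y|\le L,\qquad Ce^{(1+s^2)x^2-y^2/2}\quad\text{for all }y.
\]
For the second bound we used $D_0=a_ne^{\vp}+E_0$. Inversion along the vertical line through $x$ gives
\[
|\rho(w)|\le CL^{-3}n^{-1/2}\exp\{(1+s^2)x^2-xw\}.
\]
Take $x=-1$ for $w\le0$, and $x=w/\{2(1+s^2)\}$ for $0<w\le L$. The first observed density $f=g*\phi$ satisfies
\[
f(w)\ge\frac{c}{1+w^2}\quad(w\le0),\qquad f(w)\ge\frac{c}{1+w}\exp\Big\{-\frac{w^2}{2(1+s^2)}\Big\}\quad(w>0).
\]
Therefore $\int_{-\infty}^L\rho^2/f\le CL^{-4}/n$. Both models give mass at most $e^{-cL^2}$ to $(L,\infty)$. The squared Hellinger distance is thus $o(1/n)$.\\

\noindent{\it Case {\rm[UD]}.} Fix $\Delta<d_1<d_2$, and put $T=\sqrt L+2$ and $\delta=e^{-Td_2}/L$. On the plane slit along the real rays $|z|\ge d_2$, let
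\[
\varsigma(z)=\sqrt{d_2^2-z^2},\qquad\Psi(z)=\frac{e^{-T\varsigma(z)}}{d_2+\varsigma(z)},
\]
with the principal root. Since $\re\varsigma(z)\ge|\im z|$, we have $e^{itz}\Psi(z)=O(1/|z|)$ for $|t|\le T$. For real $|a|\le d_1$ and $|t|\le T$, Cauchy's formula gives
\[
e^{ita}=\int e^{itz}b_a(z)dz,\qquad b_a(z)=\frac{\im\Psi(z+i0)}{\pi(z-a)\Psi(a)}\,1_{\{|z|\ge d_2\}},\qquad|b_a(z)|\le\frac{Ce^{Td_2}}{z^2}.
\]

Let $f_0$ be the regular part of the density of $Z=\tau-U$ at $\tau=0$. Put
\[
f_1=f_0(\cdot-\delta)-f_0,\qquad b=\int_{-d_1}^{d_1}b_af_1(a)da,\qquad\nu=f_11_{[-d_1,d_1]}-b .
\]
Then $\hat\nu=0$ on $[-T,T]$. Since $\|f_1\|_1\le C\delta$, we also have $|b(z)|\le C/(Lz^2)$. Let $q_0$ be the Cauchy density conditioned on $|z|\ge d_1$, and let $g=f_0+\ep q_0$. Then
\[
g+\nu=f_0(\cdot-\delta)+\big\{\ep q_0-b-f_11_{(-\infty,-d_1)}\big\}.
\]
The term in braces is nonnegative, has integral $\ep$ and is supported on $|z|\ge d_1$. Hence $g$ and $g+\nu$ are admissible, with frontiers $0$ and $\delta$.

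Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. Then $\nu*\phi=\nu*J_1$, where $\hat J_1(t)=e^{-t^2/2}\chi(|t|-T)$. Two integrations by parts give
\[
|J_1(w)|\le CT^2e^{-(T-1)^2/2}/(1+w^2).
\]
Since $|\nu(z)|\le C/(1+z^2)$, the same bound holds for $\nu*\phi$. Also $g*\phi\ge c/(1+w^2)$. The chi-squared divergence is therefore at most $CT^4e^{-(T-1)^2}=o(1/n)$. Taking $d_2$ close to $\Delta$ finishes the proof. \hfill$\Box$\\

\noindent{\bf Proof of Proposition \ref{P2}}\\
Taking point masses for $Q$ shows that the real analytic function $u\mapsto\E\psi(\tau+V-u)$ is constant on $I$, and hence on $\R$. The constant equals $\E\psi(W)=0$. Completeness of the normal location family gives $\psi=0$ almost everywhere. \hfill$\Box$\\

\noindent{\bf Proof of Proposition \ref{P3}}\\
Let $f_0$ be $2(1-\ep)$ times the $N(0,\su^2)$ density. Fix $a>0$ so small that $3a\le K$ for all $n$ and $\int_{-a}^0f_0<\ep$. Let the density $g$ of $U$ equal $f_0$ on $(-a,\infty)$, with its remaining mass spread over $[-2a,-a]$. This is admissible.

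Let $\phi_v$ be the normal density with mean zero and variance $v=a^2/(4L)$. Define $\tilde g$ to be $f_0*\phi_v$ on $(0,\infty)$, the multiple of $g*\phi_v$ that has mass $\ep$ on $[-3a,0]$, and zero elsewhere. Then $\tilde g$ is admissible with $\tilde\sigma_u^2=\su^2+v$, and
\[
\|\tilde g-g*\phi_v\|_1\le Ce^{-a^2/(2v)}=Cn^{-2}.
\]
With $\tilde\sigma_v^2=1-v$ and the same $\tau$, the two samples are within $C/n$ in total variation. Their values of $\su$ differ by at least $c/L$. \hfill$\Box$

\vspace{1cm}
\noindent{\bf References}
\begin{description}
\item Aigner, D., Lovell, C. A. K. and Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. {\it Journal of Econometrics}, {\bf 6}, 21-37.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika}, {\bf 85}, 549-559.
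\item Battese, G. E. and Coelli, T. J. (1988). Prediction of firm-level technical efficiencies with a generalized frontier production function and panel data. {\it Journal of Econometrics}, {\bf 38}, 387-399.
\item Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. {\it Annals of Statistics}, {\bf 38}, 100-145.
\item Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. {\it Annals of Statistics}, {\bf 49}, 272-294.
\item Cazals, C., Florens, J. P. and Simar, L. (2002). Nonparametric frontier estimation: a robust approach. {\it Journal of Econometrics}, {\bf 106}, 1-25.
\item Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. {\it Electronic Journal of Statistics}, {\bf 10}, 3752-3774.
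\item Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. {\it Journal of Algebraic Geometry}, {\bf 1}, 361-409.
\item Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. {\it Statistics and Probability Letters}, {\bf 68}, 39-49.
\item Huber, P. J. (1964). Robust estimation of a location parameter. {\it Annals of Mathematical Statistics}, {\bf 35}, 73-101.
\item Kaiser, J. F. and Schafer, R. W. (1980). On the use of the $I_0$-sinh window for spectrum analysis. {\it IEEE Transactions on Acoustics, Speech, and Signal Processing}, {\bf 28}, 105-107.
\item Kneip, A., Simar, L. and Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. {\it Journal of Econometrics}, {\bf 184}, 379-393.
\item Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
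\item Levin, B. Ya. (1996). {\it Lectures on Entire Functions}. American Mathematical Society.
\item Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. {\it Mathematische Zeitschrift}, {\bf 195}, 197-204.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Quandt, R. E. and Ramsey, J. B. (1978). Estimating mixtures of normal distributions and switching regressions. {\it Journal of the American Statistical Association}, {\bf 73}, 730-738.
\item Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.
\item Schwarz, M. and Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. {\it Statistics and Probability Letters}, {\bf 80}, 236-241.
\item Song, J., Oh, D. and Kang, J. (2015). Robust estimation in stochastic frontier models. arXiv:1507.07902.
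\item Stevenson, R. E. (1980). Likelihood functions for generalized stochastic frontier estimation. {\it Journal of Econometrics}, {\bf 13}, 57-66.
\item Wheat, P., Stead, A. D. and Greene, W. H. (2019). Robust stochastic frontier analysis: a Student's $t$-half normal model with application to highway maintenance costs in England. {\it Journal of Productivity Analysis}, {\bf 51}, 21-38.
\end{description}
\end{document}
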